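# A SHORT PROOF OF THE STABILITY OF REGULARIZED ORTHOGONAL MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the error bounds of Nguyen and Tran for Regularized Orthogonal Matching Pursuit (ROMP). For $s$-sparse signals, $s\ge2$, we keep their hypothesis $\delta_{2s}<1/(2+5.6\sqrt{\log s})$, their stopping rule and their constants. One comparison between the observation vector and the current error replaces the analysis of projections used in earlier proofs. The bounds for compressible signals follow. Two details of the original statements, a count of correctly selected indices and the residual threshold for compressible signals, are wrong as printed. We give counterexamples and prove corrected versions.

***Index Terms*—** Compressed Sensing, Greedy Algorithm, Regularized Orthogonal Matching Pursuit, Restricted Isometry, Stability.

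## 1. INTRODUCTION

Compressed sensing seeks to estimate a signal $v\in\mathbb R^n$ with few significant entries from measurements

$$y=\Phi v+e,\qquad \|e\|_2\le\eta, \tag{1}$$

where $\Phi\in\mathbb R^{m\times n}$ and typically $m\ll n$. The quality of $\Phi$ is measured as follows.

**Definition 1.** *The restricted isometry constant $\delta_k$ is the least number such that*

$$\big|\,\|\Phi z\|_2^2-\|z\|_2^2\,\big|\le\delta_k\|z\|_2^2$$

*for every $z$ with at most $k$ nonzero entries.*

Candès, Romberg and Tao [4] showed that $\ell_1$-minimization is stable when these constants are small. Needell and Vershynin [2] introduced the greedy algorithm ROMP and proved exact recovery of $s$-sparse signals when $\delta_{2s}$ is a small multiple of $1/\sqrt{\log s}$.

Nguyen and Tran [1] stated explicit stability bounds for ROMP. Their argument expresses the residual through an orthogonal projection and inverts a projected Gram matrix by a Neumann series. It then estimates the correlations on and off the support separately, and ends with three cases. Needell and Vershynin [3] proved stability under a condition of order $4s$. They use almost orthogonal subspaces, five lemmas and several results of [2].

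The simplest earlier analysis we know is due to Davenport and Wakin [5], and covers only the noiseless case. It establishes a restricted isometry property for the projected matrix, applies it twice, and quotes two lemmas of [2].

All these proofs track the part of $v$ that has not yet been selected, so they must estimate how the least squares step distorts it. We track the whole error $h=v-v_t$ instead, where $v_t$ is the current estimate. The residual is then exactly $\Phi h+e$, and there is no distortion to estimate. The observation vector is close to $h$ on any small set containing the support of $h$. But if an iteration selects mostly wrong indices, the observation vector has a definite share of its energy where $h$ vanishes. Together these facts force $h$ to be small.

The proof needs no projection, pseudo-inverse or imported lemma. It also closes a gap in [1], where $\delta_{2s}$ is applied to sets that may have more than $2s$ elements.

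Several ingredients are borrowed. The majority criterion, the dyadic bands and the factor 5 in Section 6.1 come from [2]. Treating the observation vector as a proxy for the error comes from the analyses of CoSaMP [6] and Hard Thresholding Pursuit [7]. The reduction for compressible signals follows [1, 3] and uses the block decomposition of [4]. Our contribution is to reduce the stability of ROMP to the single chain of inequalities (12).

Section 2 fixes notation and Section 3 describes the algorithm. Sections 4 and 5 state the results, with Theorems 2 and 3 numbered as in [1]. Section 6 proves them. Section 7, which the proofs do not use, contains the counterexamples.

## 2. NOTATION AND MATRIX TOOLS

We write $\|\cdot\|$ for the Euclidean norm and call $\|z\|^2$ the *energy* of $z$. The vector $z_{|A}$ equals $z$ on $A$ and is zero elsewhere. The matrix $\Phi_A$ consists of the columns of $\Phi$ indexed by $A$. The symbol $\log$ may be read as either the natural or the binary logarithm.

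If $|A|\le k$, the eigenvalues of $\Phi_A^*\Phi_A$ lie in $[1-\delta_k,1+\delta_k]$. Hence, for $h$ supported in $A$,

$$\big\|\big(\Phi^*(\Phi h+e)-h\big)_{|A}\big\|\le\delta_k\|h\|+\sqrt{1+\delta_k}\,\|e\|. \tag{2}$$

The next fact lets us express everything through $\delta_{2s}$.

**Proposition 1.** *For every integer $k\ge2$, we have $\delta_{ks}\le(k-1)\delta_{2s}$.*

Bounds of this kind are known; see [6, Corollary 3.4] and the sharper form in [8]. The appendix gives a proof in a few lines.

## 3. ALGORITHM

INPUT: the matrix $\Phi$, the measurements $y$, a sparsity level $s$ and a threshold $\tau$.

OUTPUT: the last estimate, $v^\sharp=v_t$.

PROCEDURE:

1. ***Initialize***: Put $I_0=\emptyset$, $v_0=0$, $r_0=y$ and $t=1$.
2. ***Identify***: Put $u=\Phi^*r_{t-1}$. Let $J$ index the $s$ nonzero entries of $u$ of largest magnitude, or all of them if there are fewer.
3. ***Regularize***: Call a set *comparable* if $|u(i)|\le2|u(j)|$ for all $i,j$ in it. Choose a comparable $J_0\subseteq J$ maximizing $\|u_{|J_0}\|$.
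4. ***Update***: Put $I_t=I_{t-1}\cup J_0$. Let $v_t$ minimize $\|y-\Phi c\|$ over vectors $c$ supported in $I_t$, and put $r_t=y-\Phi v_t$.
5. ***Stopping***: Halt if $\|r_t\|<\tau$ or $|I_t|>2s$. Otherwise increase $t$ and return to step 2.

Ties are broken arbitrarily. Step 3 is stated in the form of [2], whose algorithm [1] studies. By step 5, we always have $|I_t|\le3s$.

The least squares step enters the proof only through two facts:

$$u=\Phi^*r_{t-1}\ \text{ vanishes on }I_{t-1},\qquad \|r_t\|\le\|r_{t-1}\|. \tag{3}$$

In particular, $J_0$ is disjoint from $I_{t-1}$, and it is nonempty unless $u=0$. If $u=0$, then $v_{t-1}$ minimizes $\|y-\Phi c\|$ over all of $\mathbb R^n$, so $\|r_t\|\le\eta$. Thus ROMP halts whenever $\tau>\eta$.

## 4. RECOVERY OF SPARSE SIGNALS

For $s\ge2$, put

$$\Lambda_s=2+5.6\sqrt{\log s}.$$

Without noise, our argument gives the following form of the exact recovery theorem of [2].

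**Theorem 1.** *Let $s\ge2$ and $\delta_{2s}<1/\Lambda_s$. If $v$ is $s$-sparse and $y=\Phi v$, then ROMP, with the residual test replaced by $r_t=0$, returns $v$ within $s$ iterations.*

For comparison, the proof in [5] requires $\delta_{3s}<1/(2+2.5\sqrt{5\log_2s})$.

## 5. RECOVERY OF COMPRESSIBLE SIGNALS FROM NOISY OBSERVATIONS

For $0<\delta<1/\Lambda_s$, define

$$K_{1,s}=\frac{1-\delta}{1-\Lambda_s\delta},\qquad K_{2,s}=\sqrt2\,(K_{1,s}+1),$$

$$K_{3,s}=\sqrt{3/2}\,\big\{(2+\delta)(\Lambda_s-1)K_{1,s}+2\big\}.$$

In the notation of [1], $\Lambda_s=2+1/C_T$. So these are exactly the constants of [1], and $1/\Lambda_s$ is its bound $C_T/(2C_T+1)$. Note that $K_{1,s}>1$.

### 5.1. With sparse signals

**Theorem 2.** *Let $v$ be supported in a set $T$ of size $s\ge2$, and let (1) hold with $\eta>0$. Suppose $\delta_{2s}\le\delta$, where $0<\delta<1/\Lambda_s$. Whatever the threshold, the following hold after each iteration $t$ of ROMP.*

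*(a) If $\|r_t\|<K_{1,s}\eta$, then*

$$\|v-v_t\|<K_{2,s}\,\eta. \tag{4}$$

*(b) If $|I_t|>2s$, then*

$$\|v-v_t\|\le\sqrt2\,(\Lambda_sK_{1,s}+1)\,\eta<K_{3,s}\,\eta. \tag{5}$$

*(c) If $\|r_{t-1}\|>\Lambda_sK_{1,s}\eta$, then $I_t$ contains at least $t$ indices of $T$.*

*In particular, with $\tau=K_{1,s}\eta$, ROMP halts, and its output satisfies (4) or (5) according to the test that stopped it.*

Parts (a) and (b) contain both error bounds of [1, Theorem 2]. That theorem also asserts the conclusion of (c) at termination, without our condition on $r_{t-1}$. Example 1 shows that this assertion is false. Example 3 shows that the order $\sqrt{\log s}$ in our condition is necessary.

### 5.2. With compressible signals

For an arbitrary $v$, let $v^{(k)}$ retain its $k$ entries of largest magnitude, and put

$$\sigma=\frac{\|v-v^{(s)}\|_1}{\sqrt s},\qquad \eta'=\eta+\sqrt{1+\delta}\,\sigma.$$

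**Theorem 3.** *Let $v\in\mathbb R^n$ and $s\ge1$, and let (1) hold with $\eta>0$. Suppose $\delta_{4s}\le\delta$, where $0<\delta<1/\Lambda_{2s}$. Run ROMP with sparsity level $2s$ and a threshold $\tau>\eta$, and let $t$ be its last iteration.*

*(a) If $\|r_t\|<\tau\le K_{1,2s}\eta'$, then*

$$\|v-v^\sharp\|<K_{2,2s}\,\eta+\sqrt{1+\delta}\,(K_{2,2s}+1)\,\sigma. \tag{6}$$

*(b) If $|I_t|>4s$, then*

$$\|v-v^\sharp\|<K_{3,2s}\,\eta+\sqrt{1+\delta}\,(K_{3,2s}+1)\,\sigma. \tag{7}$$

Part (a) covers $\tau=K_{1,2s}(\|\Phi(v-v^{(2s)})\|+\eta)$, the threshold obtained in [1] by treating the tail of $v$ as noise. The statement printed in [1] has instead

$$\tau_*=K_{1,2s}\big(\|y-x_{opt}\|+\eta\big),$$

where $x_{opt}$ is the best approximation to $y$ from the columns indexed by the $2s$ largest entries of $v$. This counts the noise twice, and (6) can then fail (Example 2). With $\tau_*$, the bound (7) is unchanged, and we prove (6) with the additional term $\sqrt2K_{1,2s}\eta$.

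## 6. PROOFS OF THE THEOREMS

### 6.1. Theorems 1 and 2

We drop the subscript $s$ from the constants. Let $q=\lceil\log_4s\rceil$, so that $q\ge1$ and $2^q\le s\le4^q$. Since $5.6\sqrt{\ln2}>4.66$,

$$\Lambda^2\ge(2+4.66\sqrt q)^2\ge22.6+21.7q\ge4(5q+6). \tag{8}$$

In particular, $\Lambda>6$ and $\delta<1/6$.

Call an iteration *good* if more than half of its set $J_0$ lies in $T$. If the first $j\ge0$ iterations are good, then $|I_j\setminus T|\le|I_j\cap T|\le s$, and each of them adds a new index of $T$. Hence

$$|T\cup I_j|\le2s\qquad\text{and}\qquad|I_j\cap T|\ge j. \tag{9}$$

**Lemma 1.** *Assume the hypotheses of Theorem 2, allowing also $\eta=0$. If iteration $j$ is the first that is not good, then $\|r_{j-1}\|\le\Lambda K_1\eta$.*

*Proof.* Take $u$, $J$ and $J_0$ from iteration $j$, and put

$$h=v-v_{j-1},\qquad B=T\cup I_{j-1},\qquad W=J_0\setminus T.$$

Then $r_{j-1}=\Phi h+e$ and $h$ is supported in $B$. The set $W$ is disjoint from $B$, and $|B\cup W|\le3s$ by (9).

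We first show that $W$ carries a definite share of the energy of $u$. Let $E=\|u_{|J_0}\|^2$ and $M=\max_i|u(i)|$. Singletons are comparable, so $M^2\le E$. Each of the $q$ bands

$$\{i\in J:\ 2^{-k}M<|u(i)|\le2^{1-k}M\},\qquad k=1,\dots,q,$$

is comparable, so it has energy at most $E$. The rest of $J$ has energy at most $s4^{-q}M^2\le E$. Thus

$$\|u_{|J}\|^2\le(q+1)E. \tag{10}$$

Since the iteration is not good, we can pair the indices of $J_0\cap T$ with distinct indices of $W$. Comparability then gives $E\le4\|u_{|W}\|^2+\|u_{|W}\|^2$. By (3), the choice of $J$, and (10),

$$\|u_{|B}\|^2=\|u_{|T}\|^2\le\|u_{|J}\|^2\le(5q+5)\|u_{|W}\|^2. \tag{11}$$

Now put $d=u-h$, so that $h=u_{|B}-d_{|B}$ and $u_{|W}=d_{|W}$. Then

$$\begin{aligned}
\|h\|&\le\|d_{|B}\|+\sqrt{5q+5}\,\|d_{|W}\|\\
&\le\sqrt{5q+6}\,\|d_{|B\cup W}\|\\
&\le\tfrac12\Lambda\big(2\delta\|h\|+\sqrt{1+2\delta}\,\eta\big).
\end{aligned} \tag{12}$$

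The first line uses (11), and the second is the Cauchy–Schwarz inequality. The third uses (8) and (2), with $\delta_{3s}\le2\delta$ from Proposition 1.

Since $\Lambda\delta<1$, we can solve (12) for $\|h\|$. This gives

$$\|r_{j-1}\|\le\sqrt{1+2\delta}\,\|h\|+\eta\le\frac{1+2\delta}{2(1-\delta)}\,\Lambda K_1\eta+\eta\le\Lambda K_1\eta,$$

because the fraction is less than $4/5$ and $\Lambda K_1>5$. □

*Proof of Theorem 2.* The vector $v-v_t$ has at most $4s$ nonzero entries, and $\delta_{4s}\le3\delta<1/2$. Therefore

$$\|v-v_t\|\le\sqrt2\,\|\Phi(v-v_t)\|\le\sqrt2\,(\|r_t\|+\eta), \tag{13}$$

which proves (a).

If $\|r_{t-1}\|>\Lambda K_1\eta$, then by (3) and Lemma 1 the first $t$ iterations are good. So (9) gives (c), and also $|I_t|\le2s$.

Consequently $|I_t|>2s$ forces $\|r_t\|\le\|r_{t-1}\|\le\Lambda K_1\eta$, and (13) gives the first inequality of (b). The second holds because

$$K_3>\sqrt6\,\big((\Lambda-1)K_1+1\big)>\sqrt2\,(\Lambda K_1+1).\qquad\square$$

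*Proof of Theorem 1.* Choose $\delta\in(\delta_{2s},1/\Lambda)$ and take $\eta=0$ above. As long as $r_{t-1}\ne0$, we have $|I_t|\le2s$ and $|I_t\cap T|\ge t$. Since $T\subseteq I_t$ implies $r_t=0$, the residual vanishes for some $t\le s$. Then $v_t=v$ by (13). □

### 6.2. Theorem 3

*Proof.* Order the indices by decreasing $|v(i)|$ and cut them into blocks $T_1,T_2,\dots$ of size $s$, the last possibly shorter. Every magnitude in a block is at most the average magnitude in the preceding block. Hence

$$\sum_{k\ge3}\|v_{|T_k}\|\le\sum_{k\ge2}\frac{\|v_{|T_k}\|_1}{\sqrt s}=\sigma.$$

With $w=v^{(2s)}$, the triangle inequality gives

$$\|v-w\|\le\sigma,\qquad\|\Phi(v-w)\|\le\sqrt{1+\delta}\,\sigma,\qquad\|y-\Phi w\|\le\eta'.$$

Apply Theorem 2 to $w$, with sparsity $2s$ and noise bound $\eta'$. We get $\|v-v^\sharp\|<K\eta'+\sigma$, where $K=K_{2,2s}$ in case (a) and $K=K_{3,2s}$ in case (b). This implies (6) and (7).

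For the threshold $\tau_*$, note that $\|y-x_{opt}\|\le\|y-\Phi w\|\le\eta'$. If $\|r_t\|<\tau_*$, then (13) applied to $w$ gives

$$\|w-v^\sharp\|<K_{2,2s}\eta'+\sqrt2K_{1,2s}\eta.$$

This yields (6) with the additional term stated in Section 5.2. □

## 7. EXAMPLES

The matrices below are square for brevity. A direct sum with a wide matrix whose isometry constants of the relevant orders are small enough gives $m<n$ and the same runs.

In the first two examples, $n=8$, $s=2$, $\eta=1$ and $\Phi=\mathrm{diag}(1,\dots,1,\sqrt{1+\delta})$. All restricted isometry constants of this matrix equal $\delta$.

**Example 1 (the index count).** Let $v=(\frac13,\frac13,0,\dots,0)$, and let $e$ be the third standard basis vector. The first iteration selects $\{3\}$ and leaves $\|r_1\|=\sqrt2/3<K_{1,2}\eta$. So for every admissible $\delta$, ROMP with $\tau=K_{1,2}\eta$ halts at $t=1$ with no index of $T$.

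**Example 2 (the threshold $\tau_*$).** Take $\delta=9/(10\Lambda_4-1)$, so that $K_{1,4}=10$. Let $v=(100,18,0,\dots,0)$, and let $e$ be the fifth standard basis vector. Take $\{1,2,3,4\}$ as the four largest positions; arbitrarily small third and fourth entries would force this choice.

Then $\sigma=0$ and $\tau_*=20$. The first iteration selects $\{1\}$, and ROMP halts because $\|r_1\|=\sqrt{325}<20$. The error is $18$, while the right side of (6) is $11\sqrt2<16$.

**Example 3 (the logarithm).** Let $p\ge24$ and $s=2\cdot9^p$. For each $k=0,\dots,p-1$, give $v$ a level of $9^k$ entries equal to $3^{-k}$. Each level has energy 1, and $v$ has $N<s/16$ nonzero entries. Let $T$ be a set of size $s$ containing them. Let $f$ have $3s$ entries equal to $3^{-p}$, all outside $T$, and zeros elsewhere. Then $\|f\|^2=6$.

Take $\Phi=\mathrm{Id}$, $e=f$, $\eta=\sqrt6$, $\delta=1/(2\Lambda_s)$ and $\tau=K_{1,s}\eta$. Then $K_{1,s}<2$, so $\tau<\sqrt p$.

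At each iteration, $J$ consists of the support of $v$ and $s-N$ positions of $f$. The latter have energy greater than $15/8$, and entries of different sizes are not comparable. So ROMP selects exactly those positions. It halts after three iterations with no index of $T$. Throughout the run, the residual and the error are at least $\sqrt p$, which is of order $\eta\sqrt{\log s}$.

Next take $\Phi=\mathrm{Id}+fv^*/p$ and $e=0$. All isometry constants are at most $3\sqrt{6/p}$. Again $y=v+f$, and the columns outside $T$ are unchanged. If $f'$ is the unselected part of $f$, then

$$u=(1+\gamma)v+f',\qquad 0\le\gamma=\|f'\|^2/p\le\tfrac14.$$

Each level of $v$ now contributes energy at most $25/16<15/8$ to $u$. The same indices are selected, and exact recovery fails.

Thus, when ROMP is stopped on passing $2s$ indices, the factor $\sqrt{\log s}$ cannot be removed from the error bound or from the isometry condition. These removals were conjectured in [3] and [1], respectively.

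## 8. APPENDIX

*Proof of Proposition 1.* Write a $ks$-sparse vector as $z=z_1+\dots+z_k$, where the $z_i$ are $s$-sparse with disjoint supports. For the quadratic form $Q(z)=\|\Phi z\|^2-\|z\|^2$, write $Q(z)=D+X$, where $D=\sum_iQ(z_i)$ and $X$ collects the cross terms. For either fixed sign,

$$|(k-1)D\pm X|=\Big|\sum_{i<j}Q(z_i\pm z_j)\Big|\le\delta_{2s}\sum_{i<j}\big(\|z_i\|^2+\|z_j\|^2\big)=(k-1)\delta_{2s}\|z\|^2.$$

For one of the two signs, the left side equals $(k-1)|D|+|X|$, which is at least $|Q(z)|$. □
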